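\documentclass[aps,11pt,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\openone}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bd}{\mathsf{B}}

\begin{document}

\title{Positivity of the unassisted zero-error capacities\\ of quantum channels is undecidable}
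\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that no algorithm decides whether a memoryless quantum channel, used arbitrarily often and without assistance, can transmit one classical bit with zero error. The channel is given exactly, by rational Kraus operators, and its finite dimension is part of the input. The problem stays undecidable under the promise that either the classical zero-error capacity is exactly $0$, or the quantum zero-error capacity is at least $(1-\epsilon)\log d$, where $d$ is the input dimension and $0<\epsilon<1$ is fixed. In particular, neither capacity is computable.

The proof constructs operator spaces that behave like the two ends of a classical wire. A maximally entangled state connects two ends, and we show that arbitrary entangled states, on any number of ends, can enforce nothing beyond such pairwise connections. This converse is exact at every block length. It rests on a $2$-adic maximum principle and a rank argument over the field of three elements.
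\end{abstract}

\maketitle

\section{Zero-error capacities and their decision problem}
\label{sec:intro}

A classical channel can carry a bit with certainty exactly when two of its inputs have no output in common. Shannon's zero-error capacity~\cite{Shannon} is notoriously hard to evaluate~\cite{Lovasz,AlonLubetzky}, but whether it is positive can therefore be seen from a single use of the channel.

For a quantum channel with input space $A$ and Kraus operators $E_j$, Duan, Severini and Winter~\cite{DSW} organised the zero-error theory around the \emph{non-commutative graph}
\[
 S=\operatorname{span}\{E_j^\dagger E_k\}<\cL(A).
\]
This space contains $\1$ and is closed under adjoints, and $n$ uses of the channel have the graph $S^{\ox n}$. The number of messages that can be sent without error, $\alpha(S)$, is the largest number of nonzero vectors $\ket{\phi_m}$ such that $\bra{\phi_m}X\ket{\phi_{m'}}=0$ for all $X\in S$ and $m\ne m'$. The largest dimension of a perfect quantum code, $\alpha_q(S)$, is the largest rank of a projector $P$ with $PSP=\CC P$~\cite{KL}. The classical and quantum zero-error capacities are
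\[
 C_0(S)=\sup_n\frac1n\log\alpha(S^{\ox n}),\qquad
 Q_0(S)=\sup_n\frac1n\log\alpha_q(S^{\ox n}),
\]
with logarithms to base two. They satisfy $0\le Q_0(S)\le C_0(S)\le\log|A|$, where $|A|=\dim A$. It was pointed out in~\cite{DSW} that $\alpha$ and $\alpha_q$ are computable, while the decidability of the capacities was left open.

In the quantum case even positivity is a question about all block lengths. Two uses of a channel may transmit a bit when one use cannot~\cite{DuanShi,Duan}. Two channels with $C_0=0$ may together have $C_0>0$~\cite{CCH}, and even $Q_0>0$~\cite{CubittSmith}. Shirokov~\cite{Shirokov} found, for every $n$, a channel with $Q_0>0$ for which $n$ uses carry no qubit.

Several undecidability results are known nearby. They concern channels with memory~\cite{ElkoussPG}, classical channels whose entries are accessible only through approximations~\cite{BocheDeppe}, and one-shot zero-error communication assisted by entanglement of unbounded dimension~\cite{BMZ,DouglasMghirbi}. Van der Eyden, Netzer and De las Cuevas~\cite{Halos} proved that positivity of all tensor powers of a linear map is undecidable when the input is prescribed to be a ring of maximally entangled pairs. The work closest to ours is Xiao's proof~\cite{Xiao} that the ordinary quantum capacity of a memoryless channel cannot be computed to within one qubit. There, channel uses supply the vertices of a finite structure, correlations between the inputs supply its edges, and colourings test whether two paths end at the same vertex. Our reduction has this outline too. However, the converse in~\cite{Xiao} is an approximate entropic one, and it separates two thresholds of which the lower may be positive. To prove $C_0=0$ one has to exclude a single bit at every block length. No bound on the ordinary classical capacity can do that, since this capacity vanishes only for constant channels.

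\medskip
We shall associate with each Turing machine a channel that has $C_0=0$ if the machine runs forever, and $Q_0\ge(1-\epsilon)\log|A|$ if it halts (Theorem~\ref{thm:main}). The dimension $|A|$ depends on the machine and on $\epsilon$. Section~\ref{sec:networks} expresses halting in terms of networks of identical classical gates. In section~\ref{sec:wires} we state the properties that operator spaces need in order to serve as the wires of such networks, and deduce the main theorem from them. Sections~\ref{sec:matching} and~\ref{sec:construction} construct these spaces and form the core of the paper. Consequences are collected in section~\ref{sec:applications}, and open problems in section~\ref{sec:open}.

\section{Gates, networks and the halting problem}
\label{sec:networks}

Suppose that we have an unlimited supply of one nondeterministic device, and may join output terminals to input terminals in any way we like. Can we build something that has no consistent state?

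\begin{definition}
\label{def:gate}
A \emph{gate} over a finite alphabet $\Sigma$ consists of finitely many \emph{ports}, each an \emph{in-port} or an \emph{out-port}, and a nonempty set $R$ of \emph{admissible} assignments of symbols to these ports.

A \emph{wiring} of a finite set of ports is a collection of disjoint pairs, called \emph{wires}, each consisting of an out-port and an in-port. An assignment \emph{respects} the wiring if it gives the same symbol to both ends of every wire.

A \emph{network} of size $n$ is a wiring of the ports of $n$ copies of the gate. It is \emph{satisfiable} if some assignment respects the wiring and is admissible on each copy. We write $\nu(R)$ for the least size of an unsatisfiable network, and $\nu(R)=\infty$ if there is none.
\end{definition}

Ports may be left unwired, and a wire may join two ports of the same copy.

We want a gate whose unsatisfiable networks contain a halting computation. The computation will be drawn on a square grid, so the gate has to check that the squares close up. It does this by passing on freely chosen labels. If two paths start at the same gate, they necessarily deliver the same label. Otherwise the labels can be chosen to differ.

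\begin{proposition}
\label{prop:halting}
From a Turing machine one can compute a gate $R$, with two in-ports and four out-ports, such that $\nu(R)<\infty$ if and only if the machine halts on the empty tape.
\end{proposition}

\begin{proof}
\emph{The array.} We first compute a finite set $\Gamma$, an element $\#\in\Gamma$, a subset $\Gamma_{\rm halt}\subset\Gamma\setminus\{\#\}$ and a map $F:\Gamma^2\to\Gamma\setminus\{\#\}$ such that the array
\[
 q(i,0)=q(0,j)=\#,\qquad q(i,j)=F\bigl(q(i-1,j),q(i,j-1)\bigr)\quad(i,j\ge1)
\]
has an entry in $\Gamma_{\rm halt}$ exactly when the machine halts.

Write the state of the head into the scanned cell. The machine then becomes a local rule $\rho:G^3\to G$ on a finite alphabet $G$, with a blank $b$ satisfying $\rho(b,b,b)=b$, and it starts from a single non-blank cell $g_0$. Put $\Gamma=\{\#\}\sqcup G\sqcup G^2$ and $F(\#,\#)=g_0$. For $x,y,z\in G$, let
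\begin{gather*}
 F(x,y)=(x,y),\qquad F(\#,y)=(b,y),\qquad F(x,\#)=(x,b),\\
 F\bigl((x,y),(y,z)\bigr)=\rho(x,y,z),\quad
 F\bigl(\#,(y,z)\bigr)=\rho(b,y,z),\quad
 F\bigl((x,y),\#\bigr)=\rho(x,y,b).
\end{gather*}
All other values of $F$ are $b$. By induction, the entries with $i,j\ge1$ and $i+j=2t+2$ list the tape cells $-t,\dots,t$ after $t$ steps. So we can take for $\Gamma_{\rm halt}\subset G$ the symbols that carry a halting state.

\emph{The gate.} The alphabet is $\Sigma=\{\bot\}\cup\bigl(\Gamma\times\{\#,1,\dots,5\}^3\bigr)$. A symbol $s=(s_0,s_1,s_2,s_3)$ records an entry of the array, the label of its sender, and the labels of the sender's left and lower neighbours. Let $\bd=(\#,\#,\#,\#)$.

The gate has a \emph{left} and a \emph{lower} in-port, two \emph{signal} out-ports and two \emph{boundary} out-ports. Let $s$ and $t$ be the symbols on the left and the lower in-port. Call the pair $(s,t)$ \emph{coherent} if the following hold: neither symbol is $\bot$; we have $s_3=t_2$; and if this common value is $\#$, then $s=\bd$ or $t=\bd$. An assignment is admissible if both boundary ports carry $\bd$, both signal ports carry the same symbol $o$, and either
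\begin{itemize}
\item $(s,t)$ is not coherent and $o=\bot$, or
\item $(s,t)$ is coherent, $F(s_0,t_0)\notin\Gamma_{\rm halt}$, and $o=(F(s_0,t_0),\lambda,s_1,t_1)$ for some $\lambda\in\{1,\dots,5\}$.
\end{itemize}

\emph{The halting case.} Let $q(i_0,j_0)\in\Gamma_{\rm halt}$, and take one gate for each $(i,j)$ with $1\le i\le i_0$ and $1\le j\le j_0$. Wire its left in-port to the first signal port of the gate $(i-1,j)$, or to its own first boundary port if $i=1$. Wire its lower in-port to the second signal port of the gate $(i,j-1)$, or to its own second boundary port if $j=1$. Suppose there were a satisfying assignment. By induction on $i+j$, the gate $(i,j)$ would have coherent inputs and the output
\[
 \bigl(q(i,j),\lambda_{ij},\lambda_{i-1,j},\lambda_{i,j-1}\bigr),
\]
where $\lambda_{ij}\in\{1,\dots,5\}$ for $i,j\geq 1$ and $\lambda_{i0}=\lambda_{0j}=\#$. This is not admissible at $(i_0,j_0)$.

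\emph{The non-halting case.} Take any network. If the left in-port of a gate $g$ is wired to a signal port, let $\mathsf{l}(g)$ be the gate that owns this signal port. Define $\mathsf{d}(g)$ in the same way for the lower in-port. Form a graph on the gates by joining $\mathsf{d}(\mathsf{l}(g))$ and $\mathsf{l}(\mathsf{d}(g))$ whenever both exist and are different. At most four paths of two signal wires start at any gate, so all degrees are at most $4$. Fix a proper colouring $\lambda$ of this graph with the colours $1,\dots,5$.

Put $\bd$ on all boundary ports, and $\bot$ on all signal ports and all unwired in-ports. A wired in-port always copies its partner. As long as some gate $g$ has output $\bot$ and coherent inputs $(s,t)$, \emph{activate} it, by changing its output to $(F(s_0,t_0),\lambda(g),s_1,t_1)$. Symbols other than $\bot$ never change, so the process stops. The final assignment satisfies the network, provided that no activation produced an element of $\Gamma_{\rm halt}$.

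To check this, we give each activated gate a position $(i,j)$, possibly shared with other gates, such that the following hold. Its output begins with $q(i,j)$. Its left input is $\bd$ if $i=1$, and otherwise comes from an activated gate at $(i-1,j)$. Its lower input is $\bd$ if $j=1$, and otherwise comes from an activated gate at $(i,j-1)$. Consider the next gate $g$ to be activated, with inputs $(s,t)$.

If $s=t=\bd$, place $g$ at $(1,1)$. If $s=\bd\ne t$, then $t_2=\#$, so $\mathsf{d}(g)$ is at some position $(1,j)$, and we place $g$ at $(1,j+1)$. The case $t=\bd\ne s$ is symmetric. In the remaining case $s_3=t_2\ne\#$. Then $\mathsf{d}(\mathsf{l}(g))$ and $\mathsf{l}(\mathsf{d}(g))$ exist, are activated, and have the same colour, so they are the same gate. If its position is $(i,j)$, then $\mathsf{l}(g)$ is at $(i,j+1)$ and $\mathsf{d}(g)$ is at $(i+1,j)$, and we place $g$ at $(i+1,j+1)$.

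Thus only entries of the array are ever produced, and none of these lies in $\Gamma_{\rm halt}$.
\end{proof}

\section{Non-commutative graphs from networks}
\label{sec:wires}

We would like each use of a channel to be a copy of the gate, with one tensor factor of the input for each port. Let $\CC\Lambda$ be the Hilbert space with orthonormal basis $\Lambda$. The sender can join two ports by preparing them in the maximally entangled vector $\ket\Phi=\sum_{a\in\Lambda}\ket a\ket a$, for which
\begin{equation}
\label{eq:epr}
 \bra\Phi X\ox Y\ket\Phi=\tr X^\top Y .
\end{equation}
If different symbols at the two ends are represented by orthogonal operator spaces, this expression vanishes whenever the symbols disagree. The same identity underlies the known examples of superactivation~\cite{CHLMW,Duan,CCH}.

The difficulty is that the sender is free to prepare other states, entangled across all ports in an arbitrary way. We need operator spaces for which this freedom is useless. Give each port $k$ a \emph{polarity} $\pi_k$, equal to $+1$ for an out-port and $-1$ for an in-port. Given spaces $T^\pm_c<\cL(\CC\Lambda)$ for $c\in\Sigma$, and an assignment $\gamma$ of symbols to a set $\cP$ of ports, write
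\[
 T_\gamma=\bigotimes_{k\in\cP}T^{\pi_k}_{\gamma(k)} .
\]

\begin{theorem}
\label{thm:wires}
For every finite alphabet $\Sigma$ one can compute a finite set $\Lambda$ with $|\Lambda|\ge2$, and rational matrices spanning spaces $T^+_c,T^-_c<\cL(\CC\Lambda)$ for $c\in\Sigma$, each closed under adjoints, with the following properties.
\begin{enumerate}
\item[(a)] Every $Y\in T^-_{c}$ satisfies $\tr Y=0$, and $\tr X^\top Y=0$ for all $X\in T^+_{c'}$ with $c'\ne c$.
\item[(b)] Let $\cP$ be any finite set of ports, and let $\ket\phi,\ket\psi\in(\CC\Lambda)^{\ox\cP}$ be nonzero. Then there is a wiring of $\cP$ such that, for every assignment $\gamma$ respecting it, some $X\in T_\gamma$ has $\bra\phi X\ket\psi\ne0$.
\end{enumerate}
\end{theorem}

It is essential that $\Lambda$ does not depend on the number of ports, and that the wiring does not depend on $\gamma$. We postpone the proof to sections~\ref{sec:matching} and~\ref{sec:construction}, and first show what the theorem implies for channels.

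Given a gate $R$, let $\widehat R$ be the gate obtained by adding one in-port and one out-port, the \emph{link} ports, which may carry arbitrary symbols. A wire that ends in a link port imposes no constraint, so $\nu(\widehat R)=\nu(R)$. For an integer $D\ge2$, define
\begin{equation}
\label{eq:graph}
 S(R,D)=\CC\1+\cL(\CC^D)\ox\sum_{\gamma\in\widehat R}T_\gamma .
\end{equation}
This space contains $\1$ and is closed under adjoints. It acts on a \emph{message register} $\CC^D$ together with one copy of $\CC\Lambda$ for each port of $\widehat R$.

\begin{theorem}
\label{thm:threshold}
Let $S=S(R,D)$ and $\nu=\nu(R)$. Then
\[
 \alpha(S^{\ox n})=1\quad\text{for }n<\nu,\qquad\qquad
 \alpha_q(S^{\ox n})\ge D^{\,n-\nu+1}\quad\text{for }n\ge\nu .
\]
\end{theorem}

\begin{proof}
Let $n<\nu$, and take two nonzero input vectors for $n$ uses. Expand them in the standard basis of the message registers, and pick nonzero components $\ket m\ket\phi$ and $\ket{m'}\ket\psi$. Theorem~\ref{thm:wires}(b), applied to $\ket\phi$ and $\ket\psi$, gives a network of $n$ copies of $\widehat R$. As $n<\nu$, it has a satisfying assignment $\gamma$. Hence some $X\in T_\gamma$ has $\bra\phi X\ket\psi\ne0$. The operator $\ketbra{m}{m'}\ox X$ lies in $S^{\ox n}$, and its matrix element between the two inputs is nonzero. So $\alpha(S^{\ox n})=1$.

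Now let $n\ge\nu$. Wire the first $\nu$ uses as an unsatisfiable network of $R$. In addition, wire the link out-port of use $j$ to the link in-port of use $j+1$, for all $j<n$. Let $\ket\xi$ be the product of a vector $\ket\Phi$ on each wire and a basis vector on each unwired port.

The space $S^{\ox n}$ is spanned by products in which each use is either \emph{idle} or \emph{active}. An idle use contributes $\1$. An active use contributes an arbitrary operator on its message register and an element of $T^{\pi_k}_{\gamma(k)}$ on each of its ports $k$, for some admissible $\gamma$. Fix such a product, and let $Z$ be its part on the ports. By eq.~(\ref{eq:epr}), $\bra\xi Z\ket\xi$ contains a factor $\tr X^\top Y$ for each wire.

Suppose that $\bra\xi Z\ket\xi\ne0$. An idle use cannot be followed by an active one, because their link would contribute the factor $\tr Y=0$. Also, the first $\nu$ uses cannot all be active, because their admissible assignments would disagree on some wire, which would contribute $0$ by Theorem~\ref{thm:wires}(a). So the uses $\nu,\dots,n$ are all idle.

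Take as the code the space $\ket0^{\ox(\nu-1)}\ox(\CC^D)^{\ox(n-\nu+1)}\ox\ket\xi$. By what we have just shown, each of the spanning products compresses to a multiple of the projector onto this space.
\end{proof}

Every operator space that contains $\1$ and is closed under adjoints is the graph of a channel~\cite{Duan,CCH}. We need a rational version of this fact.

\begin{lemma}
\label{lem:rational}
Let $S=S^\dagger$ be spanned by $\1$ and given rational matrices $X_1,\dots,X_m$. Then one can compute rational Kraus operators of a channel whose non-commutative graph is $S$.
\end{lemma}

\begin{proof}
Form the block matrix $(G_{jk})_{j,k=0}^m$ with $G_{jj}=\1/(m+1)$ for all $j$, with $G_{0j}=tX_j$ and $G_{j0}=tX_j^\top$ for $j\ge1$, and with zeros elsewhere. For small rational $t>0$ it is positive definite. Gaussian elimination then writes it as $U^\top\Delta U$, with $U$ rational and $\Delta$ a positive rational diagonal matrix. Each entry of $\Delta$ is a sum of four rational squares, so $G=E^\top E$ for a rectangular rational matrix $E$. Its block columns $E_0,\dots,E_m$ satisfy $E_j^\dagger E_k=G_{jk}$. These blocks span $S$, and $\sum_jE_j^\dagger E_j=\1$.
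\end{proof}

\begin{theorem}
\label{thm:main}
Given a Turing machine and a rational $0<\epsilon<1$, one can compute rational Kraus operators of a channel, on a finite-dimensional input space $A$ with $|A|\ge2$, whose non-commutative graph $S$ has the following properties.
\begin{enumerate}
\item[(i)] If the machine does not halt on the empty tape, then $\alpha(S^{\ox n})=1$ for all $n$, and so $C_0(S)=Q_0(S)=0$.
\item[(ii)] If it halts, then $C_0(S)\ge Q_0(S)\ge(1-\epsilon)\log|A|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $S=S(R,D)$, with $R$ from Proposition~\ref{prop:halting} and $D=|\Lambda|^{\lceil8/\epsilon\rceil}$, and realise it by Lemma~\ref{lem:rational}. The gate $\widehat R$ has eight ports, so $|A|=D|\Lambda|^8$ and $\log D\ge(1-\epsilon)\log|A|$. Theorem~\ref{thm:threshold} gives (i) when $\nu(R)=\infty$, and it gives $Q_0(S)\ge\log D$ when $\nu(R)<\infty$.
\end{proof}

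\section{Cycles, cuts and a matching lemma}
\label{sec:matching}

To prove Theorem~\ref{thm:wires}(b) we shall find a matrix element $\bra\phi X\ket\psi$ in which one term is $2$-adically larger than all the others. Terms that could tie with it will be described by words, with one letter for each port, and any two of these words will satisfy a bilinear equation. In this section we show that such a set of words determines a wiring, and that all the words can be avoided as soon as the wiring is respected.

The letters are the edges of a small multigraph. Two terminals are joined by an edge called $0$. For each $c\in\Sigma$ they are also joined by a path of length two, both of whose edges are tripled. Formally, a \emph{bundle} is a pair $x=(c,f)\in\Sigma\times\{1,2\}$, and $f$ is its \emph{side}. The set of letters is
\[
 V=\{0\}\cup\bigl\{(x,e):x\text{ a bundle},\ e\in\{1,2,3\}\bigr\}.
\]
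A \emph{cycle for $c$} is a set $\{0,(c,1,e),(c,2,e')\}$, with $e,e'\in\{1,2,3\}$. The \emph{cut for $c$ on side $f$} is the set
\[
 \{0\}\cup\bigl\{(c',f,e):c'\ne c,\ e\in\{1,2,3\}\bigr\}.
\]
A cycle and a cut for the same symbol share only the letter $0$. A cycle and a cut for different symbols share exactly one further letter.

Number the bundles by distinct non-negative integers $h(x)$. Define an antisymmetric integer matrix $\kappa$ on $V$ by $\kappa(0,\cdot)=\kappa(\cdot,0)=0$ and
\begin{equation}
\label{eq:kappa}
 \kappa\bigl((x,e),(y,e')\bigr)=3^{h(x)+h(y)}\cdot
 \begin{cases}
  \sgn(e'-e)&\text{if }x=y,\\
  \sgn\bigl(h(y)-h(x)\bigr)\,H_{ee'}&\text{if }x\ne y,
 \end{cases}
 \qquad
 H=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix}.
\end{equation}
Modulo $3$, the matrix $H$ is invertible and has no zero entry.

\begin{lemma}[Matching lemma]
\label{lem:matching}
Let $\cP$ be a finite set of ports, with arbitrary signs $\eta_k=\pm1$. Let $\cU\subset V^\cP$ be a set of words, not containing the all-zero word, such that
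\begin{equation}
\label{eq:isotropic}
 \sum_{k\in\cP}\eta_k\,\kappa(u_k,u'_k)=0\qquad\text{for all }u,u'\in\cU .
\end{equation}
Then there is a wiring of $\cP$ with the following property. For every assignment $\gamma$ respecting it, one can choose a cycle $Z_k$ for $\gamma(k)$ at each out-port $k$, and a cut $Z_k$ for $\gamma(k)$ at each in-port $k$, such that $\cU\cap\prod_kZ_k=\emptyset$.
\end{lemma}

The proof uses Rado's theorem~\cite{Rado} in the following form. Suppose that finitely many sets of vectors are given, and that for every $j$, any $j$ of the sets together span a space of dimension at least $j$. Then one can choose one vector from each set so that the chosen vectors are linearly independent. Two of the steps below have classical models. Claim (C) follows the greedy colouring of hypergraphs in which no two edges meet in exactly one point~\cite{LovaszBook}, and claim (D) is an analogue of the counting bound for minimally unsatisfiable formulas~\cite{AharoniLinial}.

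\begin{proof}
\emph{Step 1: leading parts.} For $u\in\cU$, let $x$ be the bundle with the smallest number $h(x)$ that occurs in $u$. The \emph{leading part} of $u$ is the nonzero vector $w\in(\FF_3^3)^\cP$ defined as follows: $w_k$ is the standard basis vector $\delta_e$ if $u_k=(x,e)$, and $w_k=0$ if $u_k$ is not in the bundle $x$. Let $\cW_x$ be the set of leading parts that arise with the bundle $x$. Two leading parts \emph{clash} at a port if their entries there are nonzero and different. For $K\subset\cP$, put
\[
 \beta_K(w,w')=\sum_{k\in K}\eta_k\,w_k^\top Hw'_k\ \in\FF_3 .
\]
Let $u$ and $u'$ have leading parts $w\in\cW_x$ and $w'\in\cW_y$. Every term of eq.~(\ref{eq:isotropic}) is divisible by $3^{h(x)+h(y)}$. After dividing by this number and reducing modulo $3$, only the ports with $w_k\ne0$ and $w'_k\ne0$ contribute. If $x=y$, each clash contributes $\pm1$ and the other ports contribute $0$. We conclude:
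\begin{enumerate}
\item[(A)] Two members of $\cW_x$ never clash at exactly one port.
\item[(B)] If $x\ne y$, then $\beta_\cP(w,w')=0$ for all $w\in\cW_x$ and $w'\in\cW_y$.
\end{enumerate}

\emph{Step 2: traps.} Let $X$ be a set of out-ports and $Y$ a set of in-ports. Write $\cW_x(X,Y)$ for the set of members of $\cW_x$ that are supported in $X\cup Y$. A \emph{choice} on $X$ is a map $z:X\to\{1,2,3\}$, and a vector $w$ \emph{fits} $z$ if $w_k\in\{0,\delta_{z(k)}\}$ for all $k\in X$. We call $(x,X,Y)$ a \emph{trap} if every choice on $X$ is fitted by some member of $\cW_x(X,Y)$. The side of a trap is the side of $x$. A trap is \emph{minimal} if no other trap is obtained from it by shrinking $X$ or $Y$ or both.
\begin{enumerate}
\item[(C)] There is no trap with $Y=\emptyset$.
\end{enumerate}
To see this, order $X$ and choose the values $z(k)$ in turn. At the port $k$, consider those members of $\cW_x(X,\emptyset)$ whose support ends at $k$ and which fit the values already chosen. Two of them can clash only at $k$. By (A) they therefore all have the same entry $\delta_e$ at $k$, and we choose $z(k)\ne e$. If there are no such members, $z(k)$ is arbitrary. In the end no member of $\cW_x(X,\emptyset)$ fits $z$.
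\begin{enumerate}
\item[(D)] Let $(x,X,Y)$ be a minimal trap, and let $W$ be the span of $\cW_x(X,Y)$ over $\FF_3$. For every nonempty $K\subset X$, the projection $W|_K$ of $W$ to the ports in $K$ has dimension at least $2|K|+1$.
\end{enumerate}
Put $r(K)=3|K|-\dim W|_K$. Suppose that (D) fails, and let $K$ be a minimal nonempty subset of $X$ with $r(K)\ge|K|$. Consider the quotient $(\FF_3^3)^K/(W|_K)$. For nonempty $K'\subset K$, the images of the basis vectors at the ports of $K'$ span a space of dimension
\[
 r(K)-r(K\setminus K')\ge|K|-|K\setminus K'|=|K'| .
\]
By Rado's theorem there is a choice $z$ on $K$ whose basis vectors are linearly independent in the quotient. So every $w\in W$ that fits $z$ vanishes on $K$. Since the trap is minimal, there is also a choice on $X\setminus K$ that no member of $\cW_x(X\setminus K,Y)$ fits. Together these form a choice on $X$ that no member of $\cW_x(X,Y)$ fits, which is a contradiction.

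\emph{Step 3: traps on opposite sides.} Let $(x,X,Y)$ be a minimal trap of side $1$ and $(x',X',Y')$ a minimal trap of side $2$. We claim:
\begin{enumerate}
\item[(E)] If $Y\cap Y'=\emptyset$, then $X\cap X'=\emptyset$.
\item[(F)] If $Y\cap Y'=\{l\}$, then $X\cap X'$ consists of exactly one port, and this port is determined by $l$ and the second trap alone.
\end{enumerate}
Let $W$ and $W'$ be the two spans, and put $K=X\cap X'$. By (B),
\begin{equation}
\label{eq:balance}
 \beta_K=-\beta_{Y\cap Y'}\qquad\text{on }W\times W'.
\end{equation}
The form $\beta_K$ is nondegenerate on $(\FF_3^3)^K$. So if $K\ne\emptyset$, claim (D) shows that its rank on $W\times W'$ is at least
\begin{equation}
\label{eq:rank}
 \dim W|_K+\dim W'|_K-3|K|\ \ge\ |K|+2 .
\end{equation}
Together with eq.~(\ref{eq:balance}), this proves (E).

Now let $Y\cap Y'=\{l\}$. By minimality, each of the sets $\cW_x(X,Y)$ and $\cW_{x'}(X',Y')$ has a member that is nonzero at $l$. Since $H$ has no zero entry, the right hand side of eq.~(\ref{eq:balance}) is not the zero form, and so $K\ne\emptyset$. This right hand side has rank at most $3$, so eq.~(\ref{eq:rank}) forces $K=\{k\}$ for a single port $k$.

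By (D), $W|_{\{k\}}=\FF_3^3$. As $H$ is invertible, eq.~(\ref{eq:balance}) then shows that every $w'\in W'$ with $w'_l=0$ has $w'_k=0$. No second port $k^*\in X'$ can have this property, for then $\dim W'|_{\{k,k^*\}}\le3$, whereas (D) gives dimension at least $5$. This characterises $k$ in terms of $l$ and the second trap, and proves (F).

\emph{Step 4: the wiring.} We go through the in-ports one at a time, and give each of them a side $\sigma(l)\in\{1,2\}$ and possibly a wire. Call a trap $(x,X,Y)$ \emph{open} if no wire laid so far joins $X$ to $Y$. We maintain the following invariant.
\begin{enumerate}
\item[(G)] For $f=1,2$, there is no open trap of side $f$ all of whose in-ports have been given the side $f$.
\end{enumerate}
At the start this is (C). Let $l$ be the next in-port. An \emph{obstruction of side $f$} is an open minimal trap of side $f$ that contains $l$, and all of whose other in-ports have been given the side $f$. Every open trap contains an open minimal trap, and laying a wire never makes a trap open. So if for some $f$ there is no obstruction of side $f$, we can set $\sigma(l)=f$ and leave $l$ unwired, and (G) persists.

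Otherwise, fix an obstruction $(x',X',Y')$ of side $2$. Each obstruction of side $1$ shares exactly the in-port $l$ with it. By (F), there is an out-port $k\in X'$ that lies in \emph{every} obstruction of side $1$. We set $\sigma(l)=1$ and wire $k$ to $l$. After this no obstruction of side $1$ is open, so (G) persists.

We have to check that $k$ was still unwired. If it had been wired at an earlier stage, it would lie in an obstruction of side $1$ from that stage. That obstruction is a minimal trap all of whose in-ports were given the side $1$ before $l$ was reached. It therefore shares no in-port with $(x',X',Y')$, but it shares the out-port $k$. This contradicts (E).

\emph{Step 5: the cycles and cuts.} Let $\gamma$ respect the final wiring. For a bundle $x=(c,f)$, let $X_x$ be the set of out-ports $k$ with $\gamma(k)=c$, and let $Y_x$ be the set of in-ports $l$ with $\gamma(l)\ne c$ and $\sigma(l)=f$. No wire joins these two sets, so by (G) the triple $(x,X_x,Y_x)$ is not a trap. Let $z_x$ be a choice on $X_x$ that no member of $\cW_x(X_x,Y_x)$ fits.

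At an out-port $k$ with $\gamma(k)=c$, take the cycle
\[
 Z_k=\bigl\{0,\ (c,1,z_{(c,1)}(k)),\ (c,2,z_{(c,2)}(k))\bigr\}.
\]
At an in-port $l$, let $Z_l$ be the cut for $\gamma(l)$ on side $\sigma(l)$. Suppose that some $u\in\cU$ lies in $\prod_kZ_k$, and let $w\in\cW_x$ be its leading part. Then $w$ is supported in $X_x\cup Y_x$ and fits $z_x$, which is impossible.
\end{proof}

\section{The wires and a $2$-adic maximum principle}
\label{sec:construction}

We now place copies of $V$ inside a large square matrix, so that cycles and cuts become supports of matrices. Each cell $(a,b)$ gets an integer weight. The matrix $\kappa$ is written into the weights of the \emph{cross cells}, where the row of one letter meets the column of another. Since the cross cells must themselves be covered, the arrangement refers to itself, and we obtain it from a random labelling.

\begin{definition}
\label{def:board}
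A \emph{board} consists of a finite set $\Lambda$ with $|\Lambda|\geq 2$, a symmetric integer function $\omega$ on the set $\Lambda\times\Lambda$ of \emph{cells}, and a partition of the cells into \emph{blocks}. Each block is an indexed family $((a_i,b_i))_{i\in J}$ of distinct cells, and is either \emph{large}, with $J=V$, or \emph{small}, with $J=\FF_3$. A cell is \emph{primary} if it has index $0$ in a large block. The following conditions are required.
\begin{enumerate}
\item[(1)] In every block, all cross cells $(a_i,b_j)$ with $i\ne j$ are primary.
\item[(2)] In a small block, $\omega(a_i,b_j)=0$ for all $i,j$. In a large block,
\[
 \omega(a_i,b_j)=\theta\,\kappa(i,j)+r_i+r'_j\qquad\text{for all }i,j\in V,
\]
where the sign $\theta=\pm1$ and the integers $r_i,r'_j$ may depend on the block.
\item[(3)] The transpose $((b_i,a_i))_{i\in J}$ of a block is a block. A block that meets the diagonal is small and lies inside the diagonal.
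\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:board}
For every $\Sigma$ a board exists, and one can be computed.
\end{lemma}

\begin{proof}
The conditions are finite, so once existence is known, exhaustive search finds a board. Let $s=|V|$ and $L=\max_{i,j}|\kappa(i,j)|$. Take for $\Lambda$ the field with $3^m$ elements, where $m\ge s$ is large. We claim that there is a labelling $\ell:\Lambda\to\{*\}\cup\{-L,\dots,L\}$, with $\ell(0)=*$ and $\ell(-g)=\ell(g)$, that has three properties.
\begin{enumerate}
\item[(i)] At most a fraction $1/s$ of the pairs $\{g,-g\}$, $g\ne0$, have an integer label.
\item[(ii)] Let $(g_i)_{i\in V}$ be elements of $\Lambda$ with $g_i\ne-g_j$ for $i\ne j$, and let $\lambda_{ij}\in\{-L,\dots,L\}$. Then there are $x_i\in\Lambda$ such that $\ell(g_j+x_j-x_i)=\lambda_{ij}$ for all $i\ne j$.
\item[(iii)] For every $g\in\Lambda$ there is $y\in\Lambda$ such that $\ell(g+y)=\ell(g-y)=0$.
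\end{enumerate}
Label the pairs independently, by $*$ with probability $1-1/(2s)$, and otherwise by a uniformly random element of $\{-L,\dots,L\}$. By the law of large numbers, (i) holds with probability tending to $1$ as $m\to\infty$.

In (ii) we try $x_i=\zeta_iy$, where the $\zeta_i\in\Lambda$ are fixed and linearly independent over $\FF_3$. Each instance of (ii) or (iii) then asks for a single $y\in\Lambda$ at which at most $s^2$ nonconstant affine functions of $y$ take prescribed labels. No two of these functions agree up to sign. In (ii), the slopes $\zeta_j-\zeta_i$ are distinct, they are opposite only for the index pairs $(i,j)$ and $(j,i)$, and $g_j\ne-g_i$. In (iii) the assertion is clear for $g\ne0$, and for $g=0$ only one function is needed.

Consequently, for all but boundedly many $y$, the values of the functions are nonzero and lie in different pairs. Moreover, each pair is met by at most $2s^2$ values of $y$. So for large $m$ we can greedily select at least $\tau|\Lambda|$ such values of $y$ that involve mutually disjoint sets of pairs, where $\tau>0$ depends only on $s$. These values succeed independently, each with probability at least $p=(2s(2L+1))^{-s^2}$. An instance thus fails with probability at most $(1-p)^{\tau|\Lambda|}$. The number of instances is polynomial in $|\Lambda|$, and the claim follows by the union bound.

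Given the labelling, put $\omega(a,b)=\ell(b-a)$ if this is an integer, and $\omega(a,b)=0$ otherwise. Fix a representative of each pair $\{g,-g\}$, $g\neq 0$. By (i), we can form disjoint families $(g_i)_{i\in V}$ of distinct representatives, such that $g_0$ runs through all representatives with an integer label, and all other $g_i$ have the label $*$. For each family apply (ii), with $\lambda_{0j}=\ell(g_0)$, and $\lambda_{ij}=\kappa(i,j)$ for $i\ne0$. For each $t\in\Lambda$, declare the family
\[
 (a_i,b_i)=(t+x_i,\ t+x_i+g_i),\qquad i\in V,
\]
and its transpose to be large blocks. The first satisfies (2) with $\theta=1$, $r_0=\ell(g_0)$, and all other $r_i,r'_j$ zero. Hence the transpose satisfies (2) with $\theta=-1$. As $t$ varies, these blocks cover each cell with $b-a=\pm g_i$ exactly once.

For $g=0$ and for each unused representative $g$, take $y$ from (iii). It is nonzero because $\ell(g)=*$. For one $t$ in each coset of $\FF_3y$, declare the family $((t+iy,\,t+iy+g))_{i\in\FF_3}$ and its transpose to be small blocks; the two coincide when $g=0$. This completes the partition, and (2) and (3) hold. The primary cells are exactly those for which $\ell(b-a)$ is an integer, so (1) holds as well.
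\end{proof}

Fix a board. Given a polarity $\pi=\pm1$ and a symbol $c$, the \emph{tests} on a block $((a_i,b_i))_{i\in J}$ are the matrices
\begin{equation}
\label{eq:test}
 \sum_{i\in J}v_i\,2^{-\pi\,\omega(a_i,b_i)}\,\ketbra{a_i}{b_i},
\end{equation}
where $v\in\{0,\pm1\}^J$ is one of the vectors in the following table. Here $\delta_i$ denotes a standard basis vector, and all indices other than $c$ range over all their values.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c}
 &\pi=+1&\pi=-1\\ \hline
 \text{large block, first kind}
   &\ \delta_0+\delta_{(c,1,e)}+\delta_{(c,2,e')}\ 
   &\ \delta_0-\sum_{c'\ne c}\sum_e\delta_{(c',f,e)}\ \\
 \text{large block, second kind}\ 
   &\ \delta_{(x,e)}-\delta_{(x,e')}\quad(e\ne e')\ 
   &\sum_e\bigl(\delta_{(c',1,e)}-\delta_{(c',2,e)}\bigr)\\
 \text{small block}
   &\delta_0+\delta_1+\delta_2
   &\delta_i-\delta_j\quad(i\ne j)
\end{array}
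\]
We define $T^\pi_c$ to be the span of all tests of polarity $\pi$ and symbol $c$, on all blocks. The tests of the first kind are supported exactly on the cycles and the cuts for $c$. The remaining tests ensure that, for every $\pi$ and $c$, each cell lies in the support of some test.

The proof of Theorem~\ref{thm:wires} now proceeds by isolating one term of a sum, much as in the unique product argument against zero divisors in group rings~\cite{Passman}.

\begin{proof}[Proof of Theorem~\ref{thm:wires}]
The tests are rational. By (3) and the symmetry of $\omega$, the transpose of a test is a test of the same polarity and symbol. So each $T^\pm_c$ is closed under adjoints.

(a) A test of negative polarity that meets the diagonal has the form $\ketbra aa-\ketbra{a'}{a'}$, by (2) and (3). So all tests of negative polarity are traceless.

Next, let $X$ and $Y$ be tests of positive and negative polarity, for different symbols. If they lie on different blocks, then $\tr X^\top Y=0$. If they lie on the same block, the powers of $2$ cancel, and $\tr X^\top Y$ is the scalar product of the two vectors from the table. For a small block this is $0$. For a large block, the vector of $Y$ is constant on each bundle, and its entries sum to $0$ along every cycle for a symbol other than that of $Y$. So the scalar product is again $0$.

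(b) The numbers $\braket\phi a$ and $\braket b\psi$, for $a,b\in\Lambda^\cP$, lie in a finitely generated extension of $\QQ$. The $2$-adic absolute value extends to this field, first to a purely transcendental subfield by the Gauss norm and then to the remaining finite extension~\cite{Lang}. Fix such an extension $|\cdot|_2$. It is multiplicative, it has $|2|_2=1/2$, and it satisfies $|x+y|_2\le\max\{|x|_2,|y|_2\}$. In particular, a sum is nonzero if one of its terms is strictly larger than all the others.

For $a,b\in\Lambda^\cP$, put
\begin{equation}
\label{eq:size}
 \mu(a,b)=|\braket\phi a|_2\ |\braket b\psi|_2\ \prod_{k\in\cP}2^{\pi_k\omega(a_k,b_k)} ,
\end{equation}
and let $\mu_*>0$ be the maximum of this function. Among the pairs attaining $\mu_*$, choose one that has the largest number of primary cells $(a_k,b_k)$, and call it the \emph{base pair}. Let $\cP_1$ be the set of ports at which its cell is primary.

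For each port $k$, consider the block containing the $k$-th cell of the base pair, and let $J_k$ be its index set. A word $u\in\prod_kJ_k$ selects one cell in each of these blocks, and thereby a pair of strings $(a(u),b(u))$. Let $o$ be the word of the base pair, and abbreviate $\mu(a(u),b(u'))$ to $\mu[u,u']$. Call a word $u\ne o$ a \emph{rival} if $\mu[u,u]=\mu_*$.

Since $\kappa$ is antisymmetric, condition (2) gives
\[
 \omega(a_i,b_j)+\omega(a_j,b_i)=\omega(a_i,b_i)+\omega(a_j,b_j)
\]
in every block. By eq.~(\ref{eq:size}), it follows that $\mu[u,u']\,\mu[u',u]=\mu[u,u]\,\mu[u',u']$. Neither factor on the left exceeds $\mu_*$, and hence
\begin{equation}
\label{eq:cross}
 \mu[u,u']=\mu_*\qquad\text{whenever each of $u,u'$ is a rival or equals $o$.}
\end{equation}

This has two consequences. First, for a rival $u$ the pair $(a(u),b(o))$ attains the maximum. Its $k$-th cell is that of the base pair if $u_k=o_k$, and is primary otherwise, by (1). By the choice of the base pair, $u$ can therefore differ from $o$ only on $\cP_1$. On $\cP_1$ we have $J_k=V$ and $o_k=0$. So we may regard the rivals as a set $\cU$ of nonzero words in $V^\cP$, by writing the letter $0$ at all ports outside $\cP_1$.

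Second, for rivals $u$ and $u'$, eq.~(\ref{eq:cross}) and condition (2) give
\[
 0=\log\frac{\mu[u,u']\,\mu[o,o]}{\mu[u,o]\,\mu[o,u']}
  =\sum_{k\in\cP_1}\pi_k\theta_k\,\kappa(u_k,u'_k),
\]
where $\theta_k$ is the sign of the $k$-th block. Indeed, the coordinates of $\phi$ and $\psi$ and the integers $r_i,r'_j$ all cancel in the quotient. This is eq.~(\ref{eq:isotropic}), with $\eta_k=\pi_k\theta_k$ on $\cP_1$ and $\eta_k=1$ elsewhere.

Take the wiring of Lemma~\ref{lem:matching}. Let $\gamma$ respect it, and let $Z_k$ be the resulting cycles and cuts. At each port $k$ we choose a test $X_k$ of polarity $\pi_k$ and symbol $\gamma(k)$, on the $k$-th block. For $k\in\cP_1$ we take the test of the first kind with support $Z_k$. For $k\notin\cP_1$ we take any test whose support contains $o_k$. Then $X=\bigotimes_kX_k$ lies in $T_\gamma$.

By eq.~(\ref{eq:test}), $\bra\phi X\ket\psi$ is a sum with one term for each word $u$ in the product of the supports, and this term has absolute value $\mu[u,u]$. The word $o$ occurs in the sum, and no rival does. So one term has absolute value $\mu_*$ and all the others are strictly smaller. Therefore $\bra\phi X\ket\psi\ne0$.
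\end{proof}

\section{Consequences and discussion}
\label{sec:applications}

Throughout this section, channels are given by rational Kraus operators, and their dimensions are not bounded in advance.

\begin{corollary}
\label{cor:undecidable}
Each of the problems ``is $C_0(S)>0$?'' and ``is $Q_0(S)>0$?'' is complete for the class of recursively enumerable sets. Furthermore, for no constant $c<1/2$ is there an algorithm that approximates $C_0(S)$, or $Q_0(S)$, to within $c\log|A|$ for all channels.
\end{corollary}

\begin{proof}
For each $n$, the statements $\alpha(S^{\ox n})\ge2$ and $\alpha_q(S^{\ox n})\ge2$ are decidable by Tarski's theorem~\cite{Tarski}. So both problems are recursively enumerable, and Theorem~\ref{thm:main} reduces the halting problem to each of them. With $\epsilon<1-2c$, an approximation as stated would separate the two cases of that theorem.
\end{proof}

The constant cannot be improved, since the estimate $\frac12\log|A|$ is always within $\frac12\log|A|$ of either capacity. The corollary also limits what can be expected of upper bounds such as the quantum Lov\'asz function of~\cite{DSW}. Consider any uniformly computable sequence of upper bounds on $C_0$, for instance a hierarchy of semidefinite programmes. For every $\epsilon>0$ there is a channel with $C_0=0$ on which all these bounds are at least $(1-\epsilon)\log|A|$. Otherwise, by Theorem~\ref{thm:main}, we could enumerate the machines that never halt.

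Next we consider how long one may have to wait for the first bit.

\begin{corollary}
\label{cor:delay}
No computable function of the channel bounds the least $n$ with $\alpha(S^{\ox n})\ge2$ for all channels with $C_0(S)>0$. Moreover, for all $n$, $K$ and $\epsilon>0$ there is a channel with
\[
 \alpha(S^{\ox n})=1\qquad\text{and}\qquad Q_0(S)\ge\max\bigl\{K,(1-\epsilon)\log|A|\bigr\}.
\]
\end{corollary}

\begin{proof}
A computable bound would make positivity decidable. For the second statement, note that $\nu(R)$ takes arbitrarily large finite values, since otherwise Proposition~\ref{prop:halting} would let us decide halting. Choose $R$ with $n<\nu(R)<\infty$, and apply Theorem~\ref{thm:threshold} with a sufficiently large $D$.
\end{proof}

Shirokov~\cite{Shirokov} conjectured that, for each $n$, the capacity $Q_0$ is unbounded on the channels with $\alpha_q(S^{\ox n})=1$. Corollary~\ref{cor:delay} proves this, even when $n$ uses are required to carry no classical bit.

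The undecidability can also be confined to the interaction of two channels that are known to be useless on their own.

\begin{corollary}
\label{cor:superactivation}
It is undecidable whether $C_0(S_1\ox S_2)>0$, and whether $Q_0(S_1\ox S_2)>0$, for pairs of channels promised to satisfy $C_0(S_1)=C_0(S_2)=0$.
\end{corollary}

\begin{proof}
Let $R$ be the gate of Proposition~\ref{prop:halting}, and let $R'$ be the same gate without its two boundary ports. Put $S_1=T^+_\bd\ox T^+_\bd$ and $S_2=S(R',2)$. The tests of positive polarity on the diagonal blocks add up to $\1$, so Lemma~\ref{lem:rational} applies to $S_1$ as well as to $S_2$. Theorem~\ref{thm:wires}(b), for a set of out-ports only, gives $C_0(S_1)=0$. Every network of $R'$ is satisfied by the constant assignment $\bot$, so $C_0(S_2)=0$ by Theorem~\ref{thm:threshold}.

After reordering the tensor factors, $S_1\ox S_2=S(R,2)+S_1\ox\1$. This space contains $S(R,2)$, so both its capacities vanish if the machine does not halt. If the machine halts, the code of Theorem~\ref{thm:threshold} still works. Indeed, that argument only needs an idle use to act as the identity on its message register and on its link out-port, and the elements of $S_1\ox\1$ do so.
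\end{proof}

Finally, the result can be stated without mentioning channels. A matrix space $S$ is called \emph{transitive} if $S\ket\psi$ is the whole space for every $\ket\psi\ne0$~\cite{DMR}. For a non-commutative graph this is the condition $\alpha(S)=1$. So it is undecidable whether all tensor powers of a space spanned by given rational matrices are transitive. Equivalently, given a rational basis of a subspace $W<\CC^d\ox\CC^d$, it is undecidable whether some power $W^{\ox n}$ is orthogonal to a nonzero product vector of $(\CC^d)^{\ox n}\ox(\CC^d)^{\ox n}$.

\section{What remains decidable?}
\label{sec:open}

Our construction leaves several natural cases untouched.

\begin{itemize}
\item The input dimension in Theorem~\ref{thm:main} grows with the machine, and we have made no attempt to keep it small. Is positivity of $C_0$ undecidable in some fixed dimension? The machine would then have to be encoded in the numerical values of the matrix entries.

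\item The computability of the Shannon capacity of classical graphs is not affected by our result. Our wires consist of entanglement between channel inputs, and for classical channels positivity is trivial to decide. It is equally trivial for quantum channels with entanglement assistance, where the capacity is positive whenever $S\ne\cL(A)$~\cite{DSW}.

\item Theorem~\ref{thm:wires} shows that, for the vanishing of certain matrix elements, arbitrary vectors can do no more than products of maximally entangled pairs. An analogous statement about signs might lift the restriction on the input in~\cite{Halos}, and so settle the decidability of tensor-stable positivity. A $2$-adic argument gives no information about signs, so this would require a new idea.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Shannon} C.~E. Shannon, ``The zero error capacity of a noisy channel'', IRE Trans. Inf. Theory \textbf{2}(3), 8--19 (1956).

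\bibitem{Lovasz} L.~Lov\'asz, ``On the Shannon capacity of a graph'', IEEE Trans. Inf. Theory \textbf{25}, 1--7 (1979).

\bibitem{AlonLubetzky} N.~Alon and E.~Lubetzky, ``The Shannon capacity of a graph and the independence numbers of its powers'', IEEE Trans. Inf. Theory \textbf{52}, 2172--2176 (2006).

\bibitem{DSW} R.~Duan, S.~Severini and A.~Winter, ``Zero-error communication via quantum channels, non-commutative graphs and a quantum Lov\'asz $\vartheta$ function'', arXiv:1002.2514 (2010).

\bibitem{KL} E.~Knill and R.~Laflamme, ``Theory of quantum error-correcting codes'', Phys. Rev. A \textbf{55}, 900--911 (1997).

\bibitem{DuanShi} R.~Duan and Y.~Shi, ``Entanglement between two uses of a noisy multipartite quantum channel enables perfect transmission of classical information'', arXiv:0712.3700 (2007).

\bibitem{Duan} R.~Duan, ``Super-activation of zero-error capacity of noisy quantum channels'', arXiv:0906.2527 (2009).

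\bibitem{CCH} T.~S. Cubitt, J.~Chen and A.~W. Harrow, ``Superactivation of the asymptotic zero-error classical capacity of a quantum channel'', arXiv:0906.2547 (2009).

\bibitem{CubittSmith} T.~S. Cubitt and G.~Smith, ``An extreme form of superactivation for quantum zero-error capacities'', arXiv:0912.2737 (2009).

\bibitem{Shirokov} M.~E. Shirokov, ``On channels with positive quantum zero-error capacity having vanishing $n$-shot capacity'', arXiv:1407.8524 (2014).

\bibitem{ElkoussPG} D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable'', Nature Commun. \textbf{9}, 1149 (2018).

\bibitem{BocheDeppe} H.~Boche and C.~Deppe, ``Computability of the zero-error capacity of noisy channels'', arXiv:2010.06873 (2020).

\bibitem{BMZ} A.~Bhattacharyya, A.~Mehta and Y.~Zhao, ``On the undecidability of quantum channel capacities'', arXiv:2601.22471 (2026).

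\bibitem{DouglasMghirbi} S.~Douglas and N.~Mghirbi, ``A trace costs one quantifier: the exact complexity of perfect play in nonlocal games'', arXiv:2611.10481 (2026).

\bibitem{Halos} M.~van der Eyden, T.~Netzer and G.~De las Cuevas, ``Halos and undecidability of tensor stable positive maps'', arXiv:2110.02113 (2021).

\bibitem{Xiao} M.~Xiao, ``The uncomputability of quantum capacity'', arXiv:2612.19998 (2026).

\bibitem{CHLMW} T.~Cubitt, A.~W. Harrow, D.~Leung, A.~Montanaro and A.~Winter, ``Counterexamples to additivity of minimum output $p$-R\'enyi entropy for $p$ close to $0$'', Commun. Math. Phys. \textbf{284}, 281--290 (2008).

\bibitem{Rado} R.~Rado, ``A theorem on independence relations'', Quart. J. Math. \textbf{13}, 83--89 (1942).

\bibitem{LovaszBook} L.~Lov\'asz, \emph{Combinatorial Problems and Exercises}, North-Holland (1979), Chapter 13.

\bibitem{AharoniLinial} R.~Aharoni and N.~Linial, ``Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas'', J. Combin. Theory A \textbf{43}, 196--204 (1986).

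\bibitem{Passman} D.~S. Passman, \emph{The Algebraic Structure of Group Rings}, Wiley (1977), Chapter 13.

\bibitem{Lang} S.~Lang, \emph{Algebra}, revised 3rd ed., Springer (2002), Chapter XII.

\bibitem{Tarski} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, University of California Press (1951).

\bibitem{DMR} K.~R. Davidson, L.~W. Marcoux and H.~Radjavi, ``Transitive spaces of operators'', Integral Equations Operator Theory \textbf{61}, 187--210 (2008).

\end{thebibliography}

\end{document}
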